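\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\pos}{\mathrm{pos}}

\title{\bf The Price of Query Privacy in Everlasting Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private everlasting predictor answers an unlimited stream of classification queries while protecting both its training set and the queries. Such predictors exist even for classes, such as thresholds, that cannot be learned privately. However, the known constructions use order $1/\eps^2$ examples, while the known lower bound is the $1/\eps$ cost of a single prediction. We show that neither is the right rate. For axis-aligned rectangles in $\R^d$, error $\alpha$ and polynomially small $\delta$, the sample complexity is $\tilde\Theta\big(d/(\alpha\eps^{3/2})\big)$, and a polynomial-time predictor attains it. The same holds for thresholds, with $d=1$. If the queries have their own privacy parameter $\rho$, the rate is $\tilde\Theta\big(d/(\alpha\eps\sqrt\rho)\big)$. The $\eps^{-3/2}$ lower bound holds for every class of infinite Littlestone dimension. Hence everlasting prediction has the $1/\eps$ rate of a single prediction exactly for the classes that are privately learnable.
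\end{abstract}

\section{Introduction}

Differentially private learning is impossible for some very simple classes. A class can be learned privately if and only if its Littlestone dimension is finite~\cite{ALMM,BLM}, which excludes thresholds on the real line. Private prediction~\cite{DF18} avoids this obstacle by keeping the model hidden and releasing only predicted labels. In the realizable setting, one $\eps$-private prediction with error $\alpha$ for a class of VC dimension $d$ costs $\tilde\Theta(d/(\alpha\eps))$ examples~\cite{DF18,DF20}.

Naor, Nissim, Stemmer and Yan~\cite{NNSY} showed that a finite training set even supports infinitely many predictions. To go beyond private learning, the predictor must learn from the queries, so their model of \emph{private everlasting prediction} protects the queries too. They gave a predictor with $\tilde O(d^2/(\alpha\eps^2))$ examples. Stemmer~\cite{Stemmer} obtained $\tilde O(d/(\alpha\eps^2))$ for axis-aligned rectangles in $\R^d$.

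These results leave the sample complexity undetermined even for thresholds, the example that motivates the model. The upper bounds scale as $1/\eps^2$. To our knowledge, no lower bound beyond the single-query bound $1/\eps$ was known. In particular, it was open whether answering forever costs substantially more than answering once.

\subsection{Our contributions}

We close this gap for thresholds and rectangles, and prove a lower bound for all classes that are not privately learnable. We use a privacy parameter $\eps$ for the training set and $\rho$ for the queries. The model of~\cite{NNSY} is the case $\rho=\eps$.

Our main theorem says that a class containing $d$ independent threshold problems requires $\Omega\big(d/(\alpha\eps\sqrt\rho)\big)$ examples (Theorem~\ref{thm:lower}). It applies to rectangles and halfspaces in $\R^d$. With $d=1$, it applies to every class of infinite Littlestone dimension (Corollary~\ref{cor:littlestone}). The key step shows that the answers to $1/\rho$ adjacent queries fluctuate no more than exchangeable bits do. The average answer can therefore drift by only $O(\sqrt\rho)$ across $1/\eps$ training points.

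We match this bound up to logarithmic factors for intersections of $d$ thresholds, and hence for rectangles (Theorem~\ref{thm:upper}, Corollary~\ref{cor:rect}). This improves the bound of~\cite{Stemmer} by a factor of $1/\sqrt\eps$. Our predictor is a hidden random staircase with about $1/\sqrt\rho$ levels. Deleting a training point moves a single step by a short distance, so only the queries next to that step can reveal the point. As a consequence, the exponent $3/2$ is also correct for bounded-size decision trees and for unions of a bounded number of intervals or rectangles (Corollary~\ref{cor:trees}).

We do not prove a matching upper bound for all VC classes. For a general VC class of infinite Littlestone dimension, we only show that the exponent lies between $3/2$ and $2$. Also, unlike the predictor of~\cite{Stemmer}, ours need not stay accurate when some queries are adversarial. Its privacy holds against arbitrary adaptive queries.

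\subsection{Other related work}

Several works answer many classification queries without protecting them~\cite{BTT,NB,Yan}. Query privacy is an online form of joint differential privacy~\cite{KPRU}. It has also been studied in the mistake-bound model~\cite{KMMNS,Sanyal} and for linear queries~\cite{DNV,HRU}.

Our lower bound first reduces to algorithms that see only the order of their inputs. Ramsey's theorem was used for this purpose in private learning by Alon, Livni, Malliaris and Moran~\cite{ALMM}. We use a distributional version, similar to that of Gravin, Sun and Tang~\cite{GST}. The next step can be viewed as a finite, approximate form of Ryll-Nardzewski's theorem that an infinite sequence whose subsequences all have the same law is exchangeable~\cite{RN}.

Our upper bound takes from~\cite{NNSY} the idea of working in phases, each trained on a subsample of the previous phase's answers. It takes from~\cite{Stemmer} the use of summable per-round values of $\delta$. Peeling slices of random size off a dataset comes from~\cite{SS,CLNSS}, and our comparison of neighboring peelings is related to the synchronization argument of~\cite{CLNSS}. We also use amplification by subsampling~\cite{KLNRS}, a private test of local sensitivity in the spirit of~\cite{DL}, and an exchangeability argument like that for Tukey's statistically equivalent blocks~\cite{Tukey}.

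\section{Our Model}

\subsection{Preliminaries}

A concept class $\calC$ is a set of functions $\calX\to\{0,1\}$. We make the usual measurability assumptions. Two random variables are \emph{$(\eps,\delta)$-indistinguishable} if the probability of any event under either one is at most $e^\eps$ times its probability under the other, plus $\delta$. If consecutive terms of $Z_0,\dots,Z_r$ are $(\eps,\delta)$-indistinguishable and $g$ takes values in $[0,1]$, then by induction
\begin{equation}\label{eq:group}
\E g(Z_0)\le e^{r\eps}\big(\E g(Z_r)+r\delta\big).
\end{equation}
We need two standard facts.

\begin{claim}[\textbf{AboveThreshold}, {\cite[Theorem 3.23]{DR}}]\label{cl:svt}
Let $\nu\sim\mathrm{Lap}(2)$ and $\nu_1,\dots,\nu_m\sim\mathrm{Lap}(4)$ be independent. Given a threshold $\tau$ and reals $Q_1,\dots,Q_m$, output the first $t$ with $Q_t+\nu_t\ge\tau+\nu$, or report that there is none. If every $Q_t$ changes by at most $a$, the probability of each output changes by a factor of at most $e^a$.
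\end{claim}

\begin{claim}[\textbf{Relative deviations}, {\cite[Theorem 5.1]{BBL}}]\label{cl:vc}
Suppose a family of events has at most $\Pi$ traces on any $2k$ points. With probability at least $1-\eta$ over $k$ i.i.d.\ points, every event in the family that contains $r$ of the points has probability at most $\big(2r+4\ln(4\Pi/\eta)\big)/k$.
\end{claim}

\subsection{Accuracy and privacy}

A predictor receives $n$ labeled examples. In each round $t=1,2,\dots$ it selects a possibly randomized hypothesis $h_t$, receives a query $x_t$, and answers $h_t(x_t)$. The hypotheses are not released.

\begin{definition}[\textbf{Everlasting accuracy}~\cite{NNSY,Stemmer}]
A predictor is $(\alpha,\beta)$-accurate for $\calC$ if the following holds for every $c\in\calC$ and every distribution $\calD$. If the training points and the queries are i.i.d.\ from $\calD$ and the training points are labeled by $c$, then with probability at least $1-\beta$, every $h_t$ satisfies $\Pr_{x\sim\calD}[h_t(x)\ne c(x)]\le\alpha$.
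\end{definition}

\begin{definition}[\textbf{Privacy}]
A predictor is $(\eps,\rho,\delta)$-private if the following hold for every finite number of rounds and every adversary who chooses queries adaptively.
\begin{enumerate}
\item For two training sets that differ in one entry, the adversary's views are $(\eps,\delta)$-indistinguishable.
\item Fix the training set. Suppose that in at most one round, chosen adaptively, the adversary submits two points $x^0,x^1$, the predictor receives $x^b$, and the answer is withheld. Then the views for $b=0$ and $b=1$ are $(\rho,\delta)$-indistinguishable.
\end{enumerate}
\end{definition}

\noindent
For $\rho=\eps$ this is the definition of~\cite{NNSY}. The \emph{sample complexity} $n_\calC$ is the least $n$ for which an accurate and private predictor exists. Throughout, $\alpha,\beta\in(0,1/10]$ and $\eps,\rho\in(0,1]$. The notation $\tilde O$, $\tilde\Theta$ hides powers of $\log\big(d/(\alpha\beta\eps\rho\delta)\big)$.

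\subsection{Concept classes}

\begin{definition}[\textbf{Containing $d$ chains}]\label{def:chains}
A class $\calC$ contains $d$ chains if for every $W$ there are points $x_0$ and $x_{i,u}$, $i\in[d]$, $u\in[W]$, with the following property. For each $\theta\in[W]^d$, some $c\in\calC$ satisfies $c(x_0)=1$ and $c(x_{i,u})=\I[u\le\theta_i]$ for all $i,u$.
\end{definition}

\begin{definition}[\textbf{Intersections of $d$ thresholds}]\label{def:inter}
Fix $d$ total preorders on $\calX$, for instance those given by $d$ real features. An intersection of $d$ thresholds is the indicator of a set $J_1\cap\dots\cap J_d$, where $J_i$ is downward closed in the $i$-th preorder.
\end{definition}

\section{Theoretical Results}

\subsection{Main theorem}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
If $\calC$ contains $d$ chains and $\delta\le\rho\min\{\eps,\rho\}$, then
\[
n_\calC=\Omega\left(\frac{d}{\alpha\eps\sqrt\rho}\right),
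\]
where the implied constant is absolute.
\end{theorem}

\begin{remark}
The proof uses only the first $O(\eps n/\rho)$ rounds, and only non-adaptive queries. For $\rho=\eps$, the extra cost therefore appears after a number of queries proportional to the size of the training set. The chains in the proof are of tower length. This is unavoidable, since thresholds on $W$ points can be learned privately with a sample size that grows roughly as $\log^*W$~\cite{CLNSS}.
\end{remark}

\subsection{A matching predictor}

\begin{theorem}[\textbf{Upper bound}]\label{thm:upper}
Let $\delta\in(0,1)$. Intersections of $d$ thresholds have an $(\alpha,\beta)$-accurate, $(\eps,\rho,\delta)$-private predictor that uses
\[
n=O\left(\frac{d}{\alpha\eps\sqrt\rho}\,\log^{9/2}\frac{d}{\alpha\beta\eps\rho\delta}\right)
\]
examples. Round $t$ takes expected time polynomial in $n+t$, counting comparisons, arithmetic and noise sampling at unit cost.
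\end{theorem}

\begin{remark}
The proof gives each round its own additive privacy parameter, and these sum to at most $\delta$. Thus $\delta$ need not shrink with the number of queries. This is the property called ``truly everlasting'' in~\cite{Stemmer}.
\end{remark}

\subsection{Consequences for specific classes}

\begin{corollary}[\textbf{Thresholds and rectangles}]\label{cor:rect}
Let $0<\delta\le\rho\min\{\eps,\rho\}$. Axis-aligned rectangles in $\R^d$ have $n_\calC=\tilde\Theta\big(d/(\alpha\eps\sqrt\rho)\big)$. So do thresholds on $\R$, with $d=1$. The lower bound also holds for halfspaces in $\R^d$.
\end{corollary}

\begin{proof}
Rectangles are intersections of $2d$ thresholds. For Definition~\ref{def:chains}, take $x_0=0$ and $x_{i,u}=ue_i$. Use the rectangle $\prod_i[0,\theta_i]$ or the halfspace $\sum_ix_i/\theta_i\le1$. For $d=1$ the latter is a threshold.
\end{proof}

In the next two corollaries, $\calC,\alpha,\beta$ are fixed, $\rho=\eps$, $\delta=\eps^2$, and $\eps\to0$.

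\begin{corollary}[\textbf{A dichotomy for all classes}]\label{cor:littlestone}
If $\calC$ has finite Littlestone dimension, then $n_\calC=\tilde O(1/\eps)$. Otherwise $n_\calC=\Omega(\eps^{-3/2})$.
\end{corollary}

\begin{proof}
A class of finite Littlestone dimension has an $(\eps,\delta)$-private learner with $O_{\calC,\alpha,\beta}(\log(1/\delta)/\eps)$ examples~\cite{BLM}. Answer every query with its output. A class of infinite Littlestone dimension contains arbitrarily long sequences of points and concepts with $c_\theta(x_u)=\I[u\le\theta]$, by a theorem of Shelah (see~\cite{ALMM}). Taking the first point as $x_0$, it contains one chain.
\end{proof}

\begin{corollary}[\textbf{Boundedly many threshold tests}]\label{cor:trees}
Suppose every concept of $\calC$ is a Boolean function of at most $k$ tests $\I[x_i\le\theta]$ on $\R^d$. Then $n_\calC=\tilde O(\eps^{-3/2})$. If $\calC$ also has infinite Littlestone dimension, then $n_\calC=\tilde\Theta(\eps^{-3/2})$.
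\end{corollary}

\noindent
The proof is a reduction to Theorem~\ref{thm:upper} and is given in Appendix~\ref{app:trees}.

\section{Proof of Theorem~\ref{thm:lower}}

Fix an accurate and private predictor $\calA$ with $n$ examples, and put $w=10\alpha/d$. We first turn $\calA$ into an algorithm that sees only relative order. We then bound how fast its answers can change along a chain, and compare this with the change that accuracy requires.

\subsection{Reduction to an order-invariant algorithm}

\begin{lemma}\label{lem:ramsey}
For every $N$ there are an integer $W$ and a random sequence $a_1<\dots<a_N$ in $[W]$ such that any two subsequences $a_I,a_J$ with $|I|=|J|$ are within total variation distance $1/N$.
\end{lemma}

\noindent
This follows from Ramsey's theorem and the minimax theorem; see Appendix~\ref{app:ramsey}.

Consider the domain $\{\star\}\cup([d]\times(0,1))$, and call $\{i\}\times(0,1)$ the $i$-th chain. An \emph{input} consists of $n$ labeled points and $m$ queries, in which all points other than $\star$ are distinct. Its \emph{type} records the labels, the chain (or $\star$) of each entry, and the relative order of the entries within each chain.

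In the \emph{reference distribution}, the points are i.i.d. Each chain has mass $w$, spread uniformly, and $\star$ has the remaining mass. The correct label of $\star$ is $1$, and that of $(i,u)$ is $\I[u\le1/2]$.

\begin{lemma}\label{lem:invariant}
For every $m$ there is a randomized map $\calB$ from inputs to $m$ answers with the following properties.
\begin{enumerate}
\item The law of the answers depends only on the type. Permuting the queries permutes the answers in the same way.
\item If one training example is replaced, the answers are $(\eps,\delta)$-indistinguishable. If one query is replaced, the other answers are $(\rho,\delta)$-indistinguishable.
\item Under the reference distribution, there is a chain on which the expected number of wrong answers is at most $wm/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
For even $N$, define $\calB_N$ as follows. Draw independent sequences $a^1,\dots,a^d$ from Lemma~\ref{lem:ramsey}. Map $\star$ to $x_0$, and map $(i,u)$ to $x_{i,v}$ with $v=a^i_{\lceil Nu\rceil}$. Run $\calA$ on the image of the input, presenting the queries in uniformly random order. Then $\calB_N$ satisfies Property 2 and the permutation symmetry.

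Given the sequences, the reference distribution is mapped to a distribution labeled by the concept with $\theta_i=a^i_{N/2}$. Each query is independent of the hypothesis that answers it. So it lies on a chain and is answered wrongly with probability at most $\alpha+\beta dw\le dw/5$.

Consider inputs in which the values $\lceil Nu\rceil$ are distinct within each chain. By Lemma~\ref{lem:ramsey}, two such inputs of the same type give output laws within distance $d/N$. Every fixed input has distinct values for large $N$, and there are finitely many types. Hence, along a subsequence, $\calB_N$ converges on every input to a law $\calB$ that depends only on the type. Privacy and symmetry pass to the limit, and so does the error bound, by dominated convergence. Averaging over the chains gives Property 3.
\end{proof}

As a first consequence, we recover the single-query bound
\begin{equation}\label{eq:single}
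\eps nw\ge1/10.
\end{equation}
Indeed, take $m=1$ and condition on the query lying on the chain of Property 3. The error is then at most $1/5$. Replace every training point on this chain by $(\star,1)$. There are $nw$ of them in expectation, and each replacement changes the probability of an answer by at most $e^\eps-1+\delta\le3\eps$. Afterwards the type does not depend on the position of the query, so the error is $1/2$. Thus $3\eps nw\ge3/10$.

\subsection{The answers change slowly}

Let $b$ be the largest power of two with $b\le1/\rho$.

\begin{lemma}\label{lem:drift}
Fix an input and $2b$ queries that are consecutive among the queries on one chain. Suppose $t$ training points lie between the first and the last of them. Let $A$ and $A'$ be the average answers of $\calB$ to the lower $b$ and the upper $b$ of these queries. Then
\[
|\E A-\E A'|\le\frac{35\,e^{\eps t}}{\sqrt b}.
\]
\end{lemma}

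\begin{proof}
A \emph{window} is a set of queries on one chain with no other entry of the input between them. Let $V_s$ be the supremum, over all inputs and all windows of size $2s$, of the expected squared difference between the average answers on the two halves. Clearly $V_1\le1$.

Split a window of size $4s$ into four consecutive blocks of size $s$. Let $A_1,\dots,A_4$ be their average answers, and let $v_{ij}=\E(A_i-A_j)^2$. We claim that for all $i<j$ and $k<l$,
\begin{equation}\label{eq:pairs}
v_{ij}\le e^{4s\rho}(v_{kl}+4s\delta).
\end{equation}
To see this, form one input by replacing the $2s$ queries of the window outside blocks $i,j$ by $\star$. Form a second input by doing the same for blocks $k,l$. The two inputs have the same type, up to a permutation of the queries that takes block $i$ to block $k$ and block $j$ to block $l$. By Property 1, the law of $(A_i,A_j)$ on the first input equals the law of $(A_k,A_l)$ on the second. Applying Property 2 and~\eqref{eq:group} to both sets of replacements gives~\eqref{eq:pairs}.

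Expanding the squares shows that
\[
\E(A_1+A_2-A_3-A_4)^2=(v_{13}-v_{12})+(v_{24}-v_{34})+(v_{14}+v_{23}).
\]
Apply~\eqref{eq:pairs} within each bracket, and use $v_{12},v_{23},v_{34}\le V_s$. This gives
\[
4V_{2s}\le(3e^{4s\rho}-1)V_s+12se^{4s\rho}\delta.
\]
Since $(3x-1)/2\le x^{3/2}$ for $x\ge1$, it follows that
\[
2sV_{2s}\le e^{6s\rho}\big(sV_s+6s^2\delta\big).
\]
Iterating over $s=1,2,4,\dots,b/2$ and using $\delta\le\rho^2\le b^{-2}$, we get
\[
bV_b\le e^{6b\rho}(1+2b^2\delta)\le3e^6.
\]

Now return to the given queries. They become a window when the $t$ training points are replaced by $(\star,1)$. Since $t\delta\le\eps t/b$, Inequality~\eqref{eq:group} yields
\[
\E(A-A')^2\le e^{\eps t}(V_b+t\delta)\le\frac{3e^6}{b}\,e^{\eps t}(1+\eps t)\le\frac{3e^6}{b}\,e^{2\eps t}.
\]
The lemma follows from Jensen's inequality, as $3e^6<35^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
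Let $m=\lceil10^6b\eps n\rceil$ and $q=wm$. By~\eqref{eq:single},
\begin{equation}\label{eq:q}
10^5b\le q\le2\cdot10^6\,b\eps nw.
\end{equation}
Take the map $\calB$ and the chain given by Lemma~\ref{lem:invariant}. Generate each point of a reference input from a uniform variable on $(0,1)$, with $(0,w)$ mapped increasingly onto this chain. Sort the queries by these variables, and cut them into consecutive blocks of size $b$, ignoring any remainder. Let $t_k$ be the number of training variables in the interval spanned by blocks $k$ and $k+1$.

The length $\lambda$ of this interval has the $\mathrm{Beta}(2b-1,m-2b+2)$ distribution. So $\E\lambda^j\le m^{-j}\prod_{i=0}^{j-1}(2b+i)$. Given $\lambda$, the count $t_k$ is $\mathrm{Bin}(n,\lambda)$. Hence
\[
\E e^{\eps t_k}\le\E e^{2\eps n\lambda}\le(1-2\eps n/m)^{-2b}\le2.
\]
Therefore some input has all three of the following properties.
\begin{enumerate}
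\item The numbers of positive and of negative queries on the chain both lie in $[0.49q,0.51q]$. By Chebyshev's inequality, this fails with probability at most $10^4/q\le1/10$.
\item The expected number of wrong answers on the chain is at most $0.4q$. By Markov's inequality, this fails with probability at most $1/2$.
\item $\sum_{k\le2q/b}e^{\eps t_k}\le16q/b$, where the sum is over the pairs of blocks that exist. By Markov's inequality, this fails with probability at most $1/4$.
\end{enumerate}

Fix such an input. For each block contained in the chain, let $\mu_k$ be its expected average answer, and put $\Delta=\max_k\mu_k-\min_k\mu_k$. Among these blocks, the entirely positive ones contain at least $0.49q-2b\ge0.48q$ queries, and so do the entirely negative ones. So the expected number of wrong answers is at least
\[
0.48q\big(1-\max_k\mu_k\big)+0.48q\min_k\mu_k=0.48q(1-\Delta).
\]
This forces $\Delta\ge1/6$. On the other hand, Lemma~\ref{lem:drift} gives
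\[
\Delta\le\sum_k|\mu_{k+1}-\mu_k|\le\frac{35}{\sqrt b}\cdot\frac{16q}{b}.
\]
Thus $q\ge b^{3/2}/3360$. With~\eqref{eq:q} we obtain $\eps nw=\Omega(\sqrt b)$. Since $b>1/(2\rho)$ and $w=10\alpha/d$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

The predictor works in phases. Each phase builds a staircase from a subsample of its input and answers queries with a noisy version of it. The answered queries become the input of the next phase.

The following estimate, which ignores logarithms, explains the parameters. Queries enter the next subsample at rate about $\rho$. So about $1/\rho$ queries must be answered between two adjacent points of the current subsample. With $K$ levels, deleting a point changes the scores of these queries by $1/K$ and leaves all other scores unchanged. Gaussian noise hides this change once $K\approx1/\sqrt\rho$.

\subsection{The predictor}

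Let $L=\big\lceil C\ln\frac{d}{\alpha\beta\eps\rho\delta}\big\rceil$ for a large absolute constant $C$. Put
\[
G_1=\lceil10^4L^2/\rho\rceil,\qquad K_1=\big\lceil64\sqrt{G_1L^3}\,\big\rceil,
\]
and let $\eps_1=\eps$ and $\eps_j=\rho/2$ for $j\ge2$. Phase $j$ uses
\begin{gather*}
\Lambda_j=jL,\qquad G_j=j^2G_1,\qquad K_j=j^3K_1,\qquad M_j=dK_j,\qquad \sigma_j=\frac1{8\sqrt{\Lambda_j}},\\
N_j=\frac{64\cdot2^jM_j\Lambda_j}{\alpha},\qquad p_j=\frac{\eps_j}{30\Lambda_j},\qquad n_j=\lceil N_j/p_j\rceil.
\end{gather*}
It receives $n_j$ labeled examples and answers $m_j=n_{j+1}$ queries. The training set has size $n=n_1$, as the theorem claims. Since $N_{j+1}\le32N_j$ and $m_j\le121\Lambda_jN_{j+1}/\rho$, we have
\begin{equation}\label{eq:GK}
G_j\ge\Lambda_j(1+2m_j/N_j),\qquad G_j\ge2/\rho,\qquad K_j^2\ge4096\,G_j\Lambda_j^3.
\end{equation}
For large $C$ we also have $L\ge100$ and, for every $j$,
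\begin{equation}\label{eq:small}
\max\big\{n_j,\ m_j,\ M_j,\ 2^j/(\alpha\beta\delta)\big\}\le2^{\Lambda_j/10}.
\end{equation}
We drop the index $j$ when discussing a single phase.

Every example and every query gets a fresh uniform tag in $[0,1]$ when it enters a phase. Breaking ties by tags turns the preorders into strict orders $\succ_1,\dots,\succ_d$, almost surely. We extend them periodically, so that $\succ_{s+d}$ equals $\succ_s$. We also use an infinite decreasing sequence of \emph{dummy} points. They have label $1$ and lie below all real points in every order.

A \emph{peeling} of a set $T$ of labeled points is a sequence $P=(P_1,\dots,P_M)$ of finite, possibly empty \emph{slices}. The slice $P_s$ consists of the $\succ_s$-largest points among those points of $T$ and dummies that are not in an earlier slice. A point $v\in P_s$ \emph{blocks} a tagged point $x$ if $x\succ_sv$. Let $\pos_P(x)$ be the first $s$ such that $P_s$ contains a point blocking $x$, or $M+1$ if there is none. The staircase is
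\[
F_P(x)=\frac{\pos_P(x)-1}{M}\in[0,1].
\]

An adversary could locate a step by placing many queries next to it, so we monitor the queries. Define
\[
\Gamma_s(x)=\{v\in P_1\cup\dots\cup P_s: v\text{ blocks }x\}\ \cup\ \{v\in T\setminus(P_1\cup\dots\cup P_s): v\succ_sx\}.
\]
These are the points that must be deleted for $x$ to lie in the gap where slice $s$ ended. Before the $t$-th query of the phase, the \emph{load} is
\[
Q_t=\max_{s\in[M]}\ \max_{R}\left(\frac{\#\{r<t:\Gamma_s(x_r)\subseteq R\}}{G}-|R|\right),
\]
where $R$ ranges over finite sets of points of $T$ and dummies.

\begin{tcolorbox}
\textbf{One phase.}
\begin{enumerate}
\item Form $T$ by keeping each input example independently with probability $p$.
\item For $s=1,\dots,M$, start with $P_s=\emptyset$ and repeat the following \emph{check}. If $P_s$ contains $u$ points with label $1$, close it with probability
\[
\psi(u)=2^{-1-\max\{\Lambda-u,\,0\}}.
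\]
If it is not closed, add to it the $\succ_s$-largest remaining point.
\item For $t=1,\dots,m$, give $Q_t$ to AboveThreshold with $\tau=7\Lambda$. If it fires, \emph{halt} and answer $0$ in all remaining rounds of all phases. Otherwise receive $x_t$, draw $Z_t\sim\mathcal N(0,1)$, and answer
\[
y_t=\I\big[F_P(x_t)+\sigma Z_t>1/2\big].
\]
\item Pass $(x_1,y_1),\dots,(x_m,y_m)$, without the tags, to the next phase.
\end{enumerate}
\end{tcolorbox}

\noindent
For fixed $s$, the maximum over $R$ is a maximum-weight closure problem: selecting query $r$ earns $1/G$ and requires selecting each point of $\Gamma_s(x_r)$, at cost $1$ per point. It is solved by one minimum cut~\cite{Picard}. This gives the claimed running time.

\subsection{Privacy}

We may assume that the adversary is deterministic, and we condition on the tags of the phase under study. We let the adversary see when the predictor halts. In the next two lemmas it also sees the noisy scores $F_P(x_t)+\sigma Z_t$. The later phases are then a post-processing of the transcript of this phase.

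If $P'$ is a peeling of $T\cup\{z\}$, deleting $z$ from it gives a peeling $P'-z$ of $T$. We first compare the transcripts of these two fixed peelings.

\begin{lemma}\label{lem:fixed}
Let $P'$ be a peeling of $T\cup\{z\}$, and suppose that $P=P'-z$ has no empty slice. Then every set $E$ of transcripts satisfies
\[
\Pr[E\mid P']\le e^2\Pr[E\mid P]+(m+2)e^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
Primes refer to $P'$. For all $s$ and $x$ we have $\Gamma_s(x)=\Gamma'_s(x)\setminus\{z\}$. Removing $z$ from $R$, or adding it, shows that for every sequence of queries
\begin{equation}\label{eq:load}
Q'_t\le Q_t\le Q'_t+1.
\end{equation}

Call $x$ \emph{affected} if $F_{P'}(x)\ne F_P(x)$. This requires that $z$ lies in a slice $P'_s$ and is the only point of $P'_1\cup\dots\cup P'_s$ that blocks $x$. Then $x\succ_sz$, and $z$ is above every point remaining after step $s$ in the order $\succ_s$. Hence $\Gamma'_s(x)=\{z\}$. Moreover, if $s+d\le M$, every point of the nonempty slice $P_{s+d}$ blocks $x$. In either case $s=\pos_{P'}(x)<\pos_P(x)\le s+d$, so
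\[
|F_{P'}(x)-F_P(x)|\le d/M=1/K.
\]

Run the phase with $P'$. Except with probability $(m+1)e^{-\Lambda}$, the noise of AboveThreshold satisfies $|\nu|\le2\Lambda$ and $|\nu_t|\le4\Lambda$ for all $t$. In that case $Q'_t<13\Lambda$ in every round answered before halting. Taking $R=\{z\}$ in the last such round shows that at most $G(13\Lambda+1)+1\le15G\Lambda$ of the answered queries are affected. Put $\mu_t=(F_{P'}(x_t)-F_P(x_t))/\sigma$ for the answered rounds, and $\mu_t=0$ after halting. By~\eqref{eq:GK},
\[
\sum_t\mu_t^2\le\frac{15G\Lambda\cdot64\Lambda}{K^2}\le\frac1{4\Lambda}.
\]

A transcript determines the queries, and hence the loads. Its density is the probability of its halting time for those loads, times a product of Gaussian densities. By Claim~\ref{cl:svt} and~\eqref{eq:load}, the log-likelihood ratio of $P'$ to $P$ is at most
\[
1+\sum_t\big(\mu_tZ_t+\mu_t^2/2\big).
\]
Each $\mu_t$ is determined before $Z_t$ is drawn, so $\E\exp\big(\sum_t(2\Lambda\mu_tZ_t-2\Lambda^2\mu_t^2)\big)=1$. By Markov's inequality, $\sum_t\mu_tZ_t\le\frac12+\Lambda\sum_t\mu_t^2$ except with probability $e^{-\Lambda}$. Outside the two exceptional events, the log-likelihood ratio is at most $2$.
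\end{proof}

Next we average over the peeling and the subsample.

\begin{lemma}\label{lem:phase}
If two inputs of phase $j$ differ in one entry, the adversary's views of this phase and all later phases are $(\eps_j,2^{-\Lambda_j/2})$-indistinguishable.
\end{lemma}

\begin{proof}
Fix $T$ and $z$. Write $\Pr_T$ and $\Pr_{T+z}$ for the runs with subsamples $T$ and $T\cup\{z\}$.

The probability of a peeling is a product over its slices. Consider a slice of length $\ell$, and let $u_i$ be the number of labels $1$ among its first $i$ points. It contributes the factor $\psi(u_\ell)\prod_{i=0}^{\ell-1}(1-\psi(u_i))$. Inserting a point adds a term that is at most $1$. It does not increase the other terms $1-\psi(\cdot)$, since $\psi$ is nondecreasing, and it at most doubles $\psi(u_\ell)$. Hence
\begin{equation}\label{eq:double}
\Pr\nolimits_{T+z}[P']\le2\Pr\nolimits_T[P'-z].
\end{equation}

We now count the peelings $P'$ with a given image $P=P'-z$. Call a step $s<\pos_P(z)$ a \emph{near miss} if $z\succ_sv$ for every point $v$ remaining after step $s$. The peeling $P'$ is determined by the index $s$ of the slice containing $z$, where $s=M+1$ means that $z$ is in no slice. No earlier slice can block $z$, so $s\le\pos_P(z)$. If the inequality is strict, $s$ is a near miss. So the number of preimages is at most one more than the number of near misses.

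In the run on $T$, call a check \emph{critical} if $z$ is not yet blocked and the next point to be taken is below $z$ in the current order. A near miss occurs only when a slice closes at a critical check, which has conditional probability at most $1/2$. If the slice does not close there, $z$ becomes blocked and no later check is critical. Thus $\Lambda$ or more near misses occur with probability at most $2^{-\Lambda}$.

Call $P$ \emph{bad} if it has at least $\Lambda$ near misses or an empty slice. Then $\Pr_T[\text{bad}]\le(M+1)2^{-\Lambda}$. Every $P$ has at most $M+1$ preimages, and every $P$ that is not bad has at most $\Lambda$. By Lemma~\ref{lem:fixed}, \eqref{eq:double} and~\eqref{eq:small},
\begin{align*}
\Pr\nolimits_{T+z}[E]&\le2e^2\Lambda\Pr\nolimits_T[E]+(m+2)e^{-\Lambda}+2(M+1)^22^{-\Lambda}\\
&\le15\Lambda\Pr\nolimits_T[E]+2^{-\Lambda/2}.
\end{align*}

Finally, consider two inputs that differ in one entry. Let $a$ be the probability of $E$ given that this entry is not kept. It is the same for both inputs. For each of them, the probability of $E$ lies between $(1-p)a$ and $(1-p+15\Lambda p)a+2^{-\Lambda/2}$. The lemma follows, since $1+15\Lambda p/(1-p)\le1+\eps_j$.
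\end{proof}

\begin{lemma}\label{lem:private}
The predictor is $(\eps,\rho,\delta)$-private.
\end{lemma}

\begin{proof}
Privacy of the training set is Lemma~\ref{lem:phase} with $j=1$.

For query privacy, fix a round $r$ in phase $j$. Let $E$ be a set of views in which the challenge is made in round $r$. We may assume that the adversary stops if it would challenge in any other round, since this does not change the probability of $E$. Condition on the earlier phases, and on the peeling, the tags and the Gaussian noise of phase $j$.

Until the predictor halts, each answer in this phase depends only on its own query. So the queries for $b=0$ and $b=1$ form two fixed sequences that differ only in round $r$. Their loads differ by at most $1/G_j\le\rho/2$. By Claim~\ref{cl:svt}, the probability of each halting time, and of not halting, changes by a factor of at most $e^{\rho/2}$.

Given a halting time, the two views are identical. If there is no halt, the views so far are identical and the inputs of phase $j+1$ differ in at most one entry. By Lemma~\ref{lem:phase},
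\[
\Pr\nolimits_b[E]\le e^\rho\Pr\nolimits_{1-b}[E]+2^{-\Lambda_{j+1}/2}.
\]
Split an arbitrary set of views according to the challenge round. Views with no challenge have the same law for both values of $b$. The additive terms sum to at most $\sum_jm_j2^{-\Lambda_{j+1}/2}\le\delta$, by~\eqref{eq:small}.
\end{proof}

\subsection{Accuracy}

In the next two lemmas, the input examples $(x,y)$ of the phase are i.i.d.\ with $x\sim\calD$. The queries are independent draws from $\calD$.

\begin{lemma}\label{lem:nohalt}
Given $|T|=k\ge N/2$, the phase halts with probability at most $\big(M(k+m)+m+1\big)e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Give each query a fictitious label with the same conditional law as the input labels. Condition on the unordered collection $V$ of the $k+m$ tagged, labeled points. Then $T$ is a uniformly random $k$-subset of $V$.

Fix $s\in[M]$, and reveal one point at a time whether it belongs to $T$, as follows. Simulate steps $1,\dots,s$ of the peeling. Whenever step $u$ takes a point, reveal the unrevealed points of $V$ in decreasing $\succ_u$-order until a member of $T$ appears or $V$ is exhausted. After step $s$, make a final pass that reveals the rest of $V$ in decreasing $\succ_s$-order.

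The next point to be revealed is determined by the earlier outcomes and by the coins of the checks. Hence the string of outcomes is uniform among the strings with $k$ members of $T$ and $m$ queries. By~\eqref{eq:GK}, it contains $G$ consecutive queries with probability at most
\[
(k+m)e^{-Gk/(k+m)}\le(k+m)e^{-\Lambda}.
\]

Suppose it does not. Assign each query $x$ revealed during the peeling to the next point taken, which blocks $x$. Assign each query $x$ revealed in the final pass to the last member of $T$ before it in that pass, if there is one. In both cases $x$ is assigned to an element of $\Gamma_s(x)$. The queries assigned to any one point are consecutive in the string, and so are the unassigned queries. Thus, for every $R$, at most $G(|R|+1)$ queries have $\Gamma_s(x)\subseteq R$.

By a union bound over $s$, all loads are at most $1$ except with probability $M(k+m)e^{-\Lambda}$. If in addition $|\nu|\le2\Lambda$ and all $|\nu_t|\le4\Lambda$, AboveThreshold does not fire.
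\end{proof}

Let $h_P$ be the randomized hypothesis that answers queries in Step 3.

\begin{lemma}\label{lem:error}
Let $c$ be an intersection of $d$ thresholds. Suppose the input of phase $j$ satisfies $\Pr[y=1,c(x)=0]\le e^{-\Lambda}$ and $\Pr[y=0,c(x)=1]\le a$. Then, except with probability $2^{-\Lambda/2}$, the phase does not halt and
\begin{align*}
\Pr[h_P(x)=1,\,c(x)=0]&\le e^{-2\Lambda},\\
\Pr[h_P(x)=0,\,c(x)=1]&\le a+\alpha2^{-j-2}+e^{-2\Lambda}.
\end{align*}
\end{lemma}

\begin{proof}
We exclude the following events.
\begin{itemize}
\item Some input example has $y=1$ and $c(x)=0$. This has probability at most $n_je^{-\Lambda}$.
\item The size $k=|T|$ is less than $N/2$. By the Chernoff bound, this has probability at most $e^{-N/8}\le e^{-\Lambda}$.
\item Some slice has no point with label $1$, or more than $2\Lambda$ of them. A slice undergoes at most $n_j+1$ checks with $u=0$, and each check with $u\ge\Lambda$ closes it with probability $1/2$. So this has probability at most $M(n_j+2)2^{-\Lambda}$.
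\item The phase halts although $k\ge N/2$ (Lemma~\ref{lem:nohalt}).
\item Claim~\ref{cl:vc} with $\eta=e^{-\Lambda}$ fails on $T$ for the events $\{y=1,\,x\notin U\}$, where $U$ is an intersection of initial segments of $\succ_1,\dots,\succ_d$. Here $\Pi\le(2k+1)^d$.
\end{itemize}
By~\eqref{eq:small}, their total probability is at most $2^{-\Lambda/2}$.

Let $c$ be the indicator of $J_1\cap\dots\cap J_d$. If $c(x)=0$, then $x\notin J_i$ for some $i$. The slice $P_i$ contains a point with label $1$, which is a dummy or lies in $J_i$. This point blocks $x$, so $F_P(x)\le1/K\le1/4$. As $\Pr[\sigma Z>1/4]\le e^{-2\Lambda}$, the first bound follows.

Let $U$ be the set of tagged points $x$ with $v\succ_sx$ for all $s$ and all $v\in P_s$. On $U$ we have $F_P=1$. The points of $T$ outside $U$ all lie in slices, so at most $2\Lambda M$ of them have label $1$. Claim~\ref{cl:vc} gives
\[
\Pr[y=1,\,x\notin U]\le\frac{4\Lambda M+4\big(d\ln(2k+1)+\ln4+\Lambda\big)}{k}\le\frac{16\Lambda M}{N}=\alpha2^{-j-2}.
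\]
Hence $\Pr[c(x)=1,\,x\notin U]\le a+\alpha2^{-j-2}$. Adding the Gaussian tail gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:private}, only accuracy remains. Consider the process that ignores any order to halt. It agrees with the predictor until AboveThreshold first fires.

In this process, given the peeling $P$ of phase $j$, the input of phase $j+1$ consists of i.i.d.\ pairs $(x,h_P(x))$. The two error bounds of Lemma~\ref{lem:error} are properties of $P$ alone, and $e^{-2\Lambda_j}\le e^{-\Lambda_{j+1}}$. So the lemma applies to each phase in turn, starting from $a=0$.

Except with probability $\sum_j2^{-\Lambda_j/2}\le\beta$, no phase halts and every hypothesis has error at most
\[
e^{-2L}+\sum_{j\ge1}\big(\alpha2^{-j-2}+e^{-2\Lambda_j}\big)\le\alpha.\qedhere
\]
\end{proof}

\section{Conclusion and future directions}

We determined the sample complexity of private everlasting prediction for thresholds and rectangles, up to logarithmic factors. Protecting the queries with parameter $\rho$ multiplies the cost of a single prediction by $1/\sqrt\rho$. This factor is unavoidable for every class that is not privately learnable.

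Our predictor uses a fixed finite family of orders. It would be interesting to know whether the exponent $3/2$ is attainable for halfspaces, or for every VC class. Another direction is to attain it while tolerating adversarial queries, as in~\cite{Stemmer}.

\appendix

\section{Proof of Lemma~\ref{lem:ramsey}}\label{app:ramsey}

Consider the following zero-sum game. The minimizer chooses $a_1<\dots<a_N$ in $[W]$. For each pair $I,J\subseteq[N]$ with $|I|=|J|$, the maximizer chooses a function $g_{I,J}$ from increasing $|I|$-tuples to $[0,1]$. The payoff is
\[
\sum_{I,J}\big(g_{I,J}(a_I)-g_{I,J}(a_J)\big).
\]

Fix the functions. Color each tuple of length at most $N$ by the values of all the functions on it, rounded down to multiples of $4^{-N}/N$. The number of colors depends only on $N$. By Ramsey's theorem, if $W$ is large in terms of $N$, there is a set of $N$ elements in which tuples of equal length have equal colors. Choosing this set gives payoff at most $1/N$.

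The payoff is linear in the functions, which range over a compact convex set. By the minimax theorem, one distribution over sequences has expected payoff at most $1/N$ against all choices of the functions. The largest such payoff is the sum, over $I,J$, of the total variation distances between $a_I$ and $a_J$. \qed

\section{Proof of Corollary~\ref{cor:trees}}\label{app:trees}

The lower bound is Corollary~\ref{cor:littlestone}. For the upper bound, we use Theorem~\ref{thm:upper} to locate each query in a grid of quantiles, and privately learn a function on the grid.

Let $g=\lceil10k/\alpha\rceil$, $J=dg$ and $\alpha'=\alpha/(100J)$. Give each point a uniform tag, and let $U_i$ be its quantile under $\calD$ in the lexicographic order on (coordinate $i$, tag). Each $U_i$ is uniform on $(0,1)$. Let $B$ be the vector of bits $B_{i,\ell}=\I[U_i\le\ell/g]$, for $i\in[d]$ and $\ell\in[g-1]$. Each test $\I[x_i\le\theta]$ almost surely equals $\I[U_i\le u]$ for some $u$. So the target agrees with a function of $B$ outside a set of mass $k/g\le\alpha/10$.

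\paragraph{The predictor.}
For each $(i,\ell)$, run a copy of the predictor of Theorem~\ref{thm:upper} for one threshold in the $i$-th lexicographic order. Make it $(\alpha',\eps^4)$-accurate and $\big(\frac{\eps}{4J},\frac{\eps}{4J},\frac{\eps^2}{10J}\big)$-private. It uses $n_0=\tilde\Theta(\eps^{-3/2})$ examples. Train it on the first $n_0$ training points, giving label $1$ to the lowest $\lceil n_0\ell/g\rceil$ of them and $0$ to the rest.

Submit $n_0$ further training points as queries to all the copies. This gives each of them a vector of bits. Using these vectors and the true labels, choose a Boolean function $f$ of the bits by the $(\eps/4,0)$-private exponential mechanism. The number of candidates is constant, so with probability $1-o(1)$ the empirical error of $f$ is within $o(1)$ of the minimum~\cite{KLNRS}. To answer a query, submit it to all the copies and apply $f$ to their answers.

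\paragraph{Accuracy.}
Fix a copy. Its training labels agree with $\I[U_i\le u]$ for every $u$ in the gap $H$ between two consecutive order statistics. With probability $1-o(1)$, the gap lies within distance $\alpha'$ of $\ell/g$. Let $E$ be the event that this holds and some hypothesis of the copy has error more than $2\alpha'$ with respect to $B_{i,\ell}$.

For each fixed $u$, the accuracy of the copy gives $\Pr[E,\,u\in H]\le\eps^4$. Integrating over $u$ gives $\E\big[|H|\,\I[E]\big]\le\eps^4$. Also $\Pr[|H|<\eps^2]\le n_0\eps^2$. Hence $\Pr[E]\le(n_0+1)\eps^2=o(1)$.

So with probability $1-o(1)$, in every round the computed vector differs from $B$ with conditional probability at most $2J\alpha'=\alpha/50$. By Azuma's inequality, with probability $1-o(1)$ it differs on at most an $\alpha/25$ fraction of the second sample. By uniform convergence over the finitely many functions of $B$, the error of $f(B)$ is at most $\alpha/10+2\alpha/25+o(1)$. Using the computed vector in place of $B$ adds at most $\alpha/50$. Thus the predictor is $(\alpha,\beta)$-accurate for small $\eps$.

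\paragraph{Privacy.}
We change the input of one copy at a time, treat the other copies and the exponential mechanism as part of the adversary, and apply~\eqref{eq:group}.

Replacing a point of the first sample changes at most two labeled examples of each copy, so it takes at most $2J$ steps. Replacing a query takes at most $J$ steps. For an example of the second sample, first replace its record in the exponential mechanism by a fixed record. Its answers are then unused, so we can replace it as a query in at most $J$ steps. Finally, insert its new record. Each of the two record replacements costs a factor $e^{\eps/4}$.

In all three cases the views are $(\eps,\eps^2)$-indistinguishable. \qed

\end{document}
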